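# A Polynomial Ceiling for Compositional Learning: The Largest Advantage of Weight Decay over the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguli and Constantinescu (2026) separate the neural tangent kernel (NTK) from the minimax floor of a narrow deep ReLU class by a factor exponential in depth, at fixed input dimension. They interpret this as a gap between lazy training and weight decay. We determine how large that second gap can be.

On the sphere $\mathbb S^d$, if an overparameterized ReLU network of any depth with optimally tuned weight decay learns a bounded target from $n$ samples, then NTK regression learns it from $\tilde O(n^{(d+3)/4})$ samples, at fixed accuracy. The exponent is exact, and one hidden layer already attains it. On the circle the exponent is one, and width $\tilde O(\sqrt n)$ is enough to remove the advantage.

For the depth-$L$ sawtooth, a depth-$L$, width-$w$ network with weight decay needs $\min\{w^2,2^L\}$ samples and the NTK needs $2^L$, both up to powers of $L$. The second figure corrects a claimed bound of $\Omega(4^L)$. The exponential separation is therefore produced by the restriction on width, and the norm penalty alone cannot produce it on any target.

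## 1 Introduction

Two idealizations dominate the theory of wide networks. Lazy training is kernel ridge regression (KRR) with the NTK (Jacot et al. 2018). Training with weight decay is modeled by trading off the training loss against a norm of the weights, such as the deep variation norm of Parhi and Nowak (2022).

Ganguli and Constantinescu (2026), henceforth GC, propose that depth separates the two exponentially, even on the circle. Their witness is the sawtooth $g_L$. It has $2^{L-1}$ teeth, but its deep variation norm is at most $6L$. Their theorem compares the NTK with an estimator that also knows the target has width two. They suggest that in higher dimension the effects of depth and dimension should compound.

This leaves open whether the norm itself delivers the gain. We ask: *over all targets and all depths, how many samples can weight decay save relative to the NTK?*

**The cost of learning and the cost of memorizing.** A norm-minimizing learner never pays more than it would cost to memorize its data. Depth turns a scale factor $Q$ into a cost of only $LQ^{1/L}$, and this discount applies to memorization as much as to the sawtooth. At depth $L$ on the circle, approximating $g_L$ costs at least $(4-o(1))L$. Memorizing polynomially many samples costs at most $(1+o(1))L$. A wide network therefore cannot select the sawtooth until the sample is exponentially large.

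**Contributions.**

1. **A ceiling for every target and depth** (Theorem 5). For overparameterized networks on $\mathbb S^d$, $n_{\rm KRR}\le\tilde O(n_{\rm WD}^{(d+3)/4})$. The constants do not depend on the depth.
2. **A matching example** (Theorem 8). A ridge sawtooth of frequency $k$ has $n_{\rm KRR}=\tilde\Theta(k^d)$. With one hidden layer it has $n_{\rm WD}=\tilde\Theta(k^{4d/(d+3)})$. Thus depth does not raise the largest gap exponent in any dimension.
3. **The dependence on width** (Theorem 10). On the circle, the sample complexity of $g_L$ under weight decay is $\min\{w^2,2^L\}$, up to powers of the depth. It runs from GC's polynomial floor up to the NTK's rate.

**What is new.** Separations between kernels and networks exhibit a favorable target or class. We bound the advantage on every bounded target and find its exact exponent. The main technical input is a pair of exact memorization constructions for random data. One of them achieves width $\tilde O(\sqrt n)$ and norm product $\tilde O(n^2)$ simultaneously.

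**Roadmap.** Section 2 reviews earlier work and Section 3 defines the estimators. Section 4 proves the ceiling, Section 5 treats the sawtooth, and Section 6 discusses scope. The supplement proves the supporting estimates.

## 2 Related Work

**Function spaces of networks.** Nakhleh and Nowak (2026) show that depth enlarges the univariate path-norm ball by only a constant factor. They deduce frequency control along lines and identify layerwise rescaling as the source of cheap oscillation. Our Lemma 1 expresses the same phenomenon for the norm used by GC. We prove it with Kato's inequality (see Brezis and Ponce 2008). In dimension at least two, deep norm balls are larger than shallow ones even in entropy exponent (Maiale 2026). Our ceiling therefore does not reduce to the shallow case.

**Separations.** Bach (2017) and Parhi and Nowak (2023) establish advantages of shallow norm-controlled networks over kernel or linear methods. We take from Parkinson et al. (2024) the idea of bounding every Pareto-optimal network by the cost of an interpolant. They use it to compare depths two and three as the dimension grows. Ardeshir et al. (2023) study the statistical inefficiency of shallow norm minimization on parities.

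**Memorization.** Two hidden layers of width $O(\sqrt n)$ can fit $n$ points (Yun et al. 2019). Using one neuron to place a knot in each of many intervals also appears in Daubechies et al. (2022). We need nearly optimal norm in addition, although random inputs have gaps as small as $n^{-2}$. Our wide construction uses the Sobolev embedding of Mao et al. (2026). It also adapts the nearest-neighbor bumps of Rakhlin and Zhai (2019).

**Statistical rates.** Our KRR upper bound follows the effective-dimension method (Caponnetto and De Vito 2007; Fischer and Steinwart 2020). Our shallow upper bound adapts to the sphere the entropy exponent of Siegel and Xu (2024).

## 3 Setup

Fix $d\ge1$. All $L^p$ norms refer to the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. We observe $n\ge3$ independent pairs
$$y_i=f^\star(x_i)+\xi_i,\qquad \|f^\star\|_\infty\le1,$$
with $x_i$ uniform. The noise is i.i.d., centered and independent of the inputs, with $\mathbb Ee^{\xi^2/4}\le2$. This includes standard Gaussian noise and zero noise. We write $[g]_B$ for $g$ clipped to $[-B,B]$, and $[g]=[g]_1$.

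**The kernel.** We use only that the NTK $\Theta$ is rotation invariant and that its eigenvalue on spherical harmonics of degree $j$ satisfies
$$\mu_j\asymp(1+j)^{-d-1},\qquad j\ge0. \tag{1}$$
This holds for ReLU NTKs with bias, of any fixed depth (Bietti and Bach 2021; Chen and Xu 2021). For $d=1$ it is the spectrum used by GC. The associated reproducing kernel Hilbert space is $\mathcal H=H^{(d+1)/2}(\mathbb S^d)$.

Constants $c,C>0$ depend only on $d$ and the kernel, unless indicated otherwise. Tildes hide logarithmic factors.

**Networks and their cost.** For $d\ge2$ the network input is $x$. On the circle it is $z=|\theta|/\pi\in[0,1]$ for $\theta\in(-\pi,\pi]$, which is GC's even reflection.

A *layer* of width $w$ is a map
$$s(u)=\sum_{l\le w}v_l\,(a_l\cdot u-b_l)_++Au+a_0$$
with at most $w$ output coordinates. Its Parhi–Nowak cost is
$$\|s\|=\sum_l\|v_l\|_1\|a_l\|_2+\|s(0)\|_1+\sum_j\|s(e_j)-s(0)\|_1 .$$
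A network of architecture $(M,w)$ is a scalar-valued composition $F=s_M\circ\dots\circ s_1$ of such layers. The value $w=\infty$ permits all finite widths. We use $M$ for the learner's depth and $L$ for the target's. Put
$$R(F)=\sum_\ell\|s_\ell\|,\qquad P(F)=\prod_\ell\|s_\ell\|\le\big(R(F)/M\big)^M. \tag{2}$$
The cost $R(F)$ is the quantity whose infimum over representations defines the deep variation norm.

**Estimators and sample complexity.** A network is a *weight-decay solution* if no network of the same architecture has smaller cost and no larger squared training loss. This covers:

- minimizers of the loss plus $\lambda R(F)$, for any $\lambda>0$;
- interpolants of least cost;
- least-squares fits under a budget $R(F)\le R$, with ties broken by cost.

Let $n^{M,w}_{\rm WD}(f^\star;\epsilon)$ be the least $n$ such that, with probability at least $1/2$, some weight-decay solution has $\|[F]-f^\star\|_2\le\epsilon$. This definition lets an oracle tune the network.

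Let $\hat f_\lambda$ minimize $\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2$. Let $n_{\rm KRR}(f^\star;\epsilon)$ be the least $n$ such that $\mathbb E\|\hat f_\lambda-f^\star\|_2^2\le\epsilon^2$ for some deterministic $\lambda$.

**A witness: the ridge sawtooth.** Let $\Lambda(t)=2\operatorname{dist}(t,\mathbb Z)$. For an integer $k\ge2$, set $f_k=\Lambda(kt)$, where $t$ is the first coordinate of the network input. On the circle, the sawtooth of Telgarsky (2016) is $g_L=f_{2^{L-1}}$.

**Two background facts.** For continuous $u$, define the total variation of its Laplacian by
$$|u|_\Delta=\sup\Big\{\int u\,\Delta\varphi:\ \varphi\in C^\infty(\mathbb S^d),\ \|\varphi\|_\infty\le1\Big\}.$$

**Lemma 1 (Cost controls energy).** *Every network, of any depth and width, satisfies*
$$\|\nabla[F]\|_2^2\le|F|_\Delta\le CP(F).$$

**Lemma 2 (Energy controls the NTK).** *Let $S\ge1$ and $0<\epsilon\le1$. If some $g$ has $\|g\|_{H^1}\le S$ and $\|g-f^\star\|_2\le\epsilon$, then*
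$$n_{\rm KRR}(f^\star;2\epsilon)\le C(S/\epsilon)^d\big(\epsilon^{-2}+\log(S/\epsilon)\big).$$

The proofs are in Supplements A and B.

**Overview of the argument.** Suppose the data can be memorized with norm product $Q$. Then every weight-decay solution has $P(F)\le Q$. By Lemma 1, whatever it learns is well approximated by frequencies up to order $\sqrt Q$. The NTK learns these from about $Q^{d/2}$ samples. We show that $Q\approx n^{(d+3)/(2d)}$ suffices.

## 4 The Ceiling on the Advantage of Weight Decay

A *$Q$-realization* of a function is one of the following:

- a single layer of cost at most $Q$;
- a composition $s_2\circ s_1$, where $s_2(u)=\sum_lv_l(a_l\cdot u-b_l)_+$, $s_2(0)=0$, and $2\|s_1\|\sum_l|v_l|\|a_l\|_1\le Q$.

**Lemma 3 (Balancing).** *A $Q$-realization with at most $M$ layers can be rewritten at depth $M$, with the same width and with cost at most $MQ^{1/M}$.*

*Proof.* Let $\rho=Q^{1/M}$. The scalar layer $t\mapsto\rho t$ costs $\rho$. For a single layer $s$, use $\rho^{1-M}s$ followed by $M-1$ scalar layers.

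For two layers, use $\rho s_1/\|s_1\|$, then $u\mapsto\rho^{2-M}s_2(\|s_1\|u/\rho)$, then $M-2$ scalar layers. Since $s_2(0)=0$, the layer $\beta s_2(\alpha\,\cdot)$ costs at most $2\alpha\beta\sum_l|v_l|\|a_l\|_1$ for $\alpha,\beta>0$. In both cases every layer costs at most $\rho$. ∎

**Proposition 4 (Memorization).** *Each of the following holds with probability at least $0.9$.*

*(a) The sample has an interpolant with a one-layer $Q$-realization of width at most $3n$, where $Q=Cn^{(d+3)/(2d)}\log^4n$.*

*(b) The sample has an interpolant with a two-layer $Q$-realization of width at most $C_0\sqrt n\log n$, where $Q=Cn^2\log^4n$.*

Supplement C gives both constructions.

**Theorem 5 (Ceiling).** *Let $f^\star$, $M$ and $w$ be arbitrary, let $0<\epsilon\le1$, and suppose $n=n_{\rm WD}^{M,w}(f^\star;\epsilon)$ is finite.*

*(a) If $w\ge3n$, in particular if $w=\infty$, then*
$$n_{\rm KRR}(f^\star;2\epsilon)\le C\,\epsilon^{-d-2}\;n^{(d+3)/4}\log^Cn .$$

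*(b) If $M\ge2$ and $w\ge C_0\sqrt n\log n$, the same bound holds with $n^d$ in place of $n^{(d+3)/4}$.*

*On the circle both exponents equal one.*

*Proof.* *Step 1: weight decay pays no more than memorization.* The event defining $n_{\rm WD}$ has probability at least $1/2$, so it intersects the relevant event of Proposition 4. Fix a sample in the intersection, and a weight-decay solution $F$ with $\|[F]-f^\star\|_2\le\epsilon$.

By Lemma 3, the architecture contains a network with zero training loss and cost at most $MQ^{1/M}$. Hence $R(F)\le MQ^{1/M}$, and (2) gives $P(F)\le Q$.

*Step 2: the target is close to a function of small energy.* By Lemma 1, $g=[F]$ satisfies
$$\|g-f^\star\|_2\le\epsilon,\qquad\|g\|_{H^1}^2\le CQ. \tag{3}$$
The existence of such a $g$ is a deterministic property of $f^\star$.

*Step 3: the NTK learns it.* Apply Lemma 2 with $S=\sqrt{CQ}$. Up to logarithms, $Q^{d/2}$ equals $n^{(d+3)/4}$ in case (a) and $n^d$ in case (b). ∎

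**Remark (Ordinary weight decay).** Theorem 5 also holds for plain ReLU networks with $M$ hidden layers, free biases, and cost $\sum_{\ell=1}^{M+1}\|W_\ell\|_F^2$. The proof needs two changes.

First, by (4) below, a ReLU does not increase $|\cdot|_\Delta$. A matrix $W$ multiplies the Euclidean norm of the vector of these seminorms by at most $\|W\|_F$. Thus Lemma 1 holds with $P=\prod_\ell\|W_\ell\|_F$.

Second, our interpolants can be written without linear skip terms, since $z=z_+$ on $[0,1]$. Rescaling neurons and merging adjacent matrices then gives $P\le CQ$. Additional layers carry the output through one always-active neuron. Equalizing the matrix norms gives cost at most $(M+1)(CQ)^{2/(M+1)}$, and the AM–GM inequality replaces (2).

## 5 Sharpness and the Role of Width

We need one tool for lower bounds and one for upper bounds.

**Lemma 6 (Oscillation).** *There is $\epsilon_0\in(0,1)$ such that every Lipschitz $g$ with $\|g-f_k\|_2\le\epsilon_0$ has $\|\nabla g\|_1\ge ck$.*

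*Proof.* For $d\ge2$, use coordinates $(t,\sqrt{1-t^2}\,\omega)$ on the band $|t|\le1/2$. There the metric and measure are comparable to the product ones. For $d=1$, use $t=z$.

Compare values at $t$ and $t+1/(2k)$, integrating over the pairs that stay in this region. For $f_k$, the absolute difference is $|1-2\Lambda(kt)|$, whose integral is at least $c$. For $g$, the integral is at most $C\|\nabla g\|_1/k$. Hence
$$c\le C\|g-f_k\|_1+C\|\nabla g\|_1/k.$$
Take $\epsilon_0$ small. ∎

Let $\mathcal B_R$ consist of the functions of the network input $u$ of the form
$$\text{affine}+\sum_lc_l(\omega_l\cdot u-b_l)_+,\qquad\|\omega_l\|_2=1,\quad\sum_l|c_l|\le R.$$

**Lemma 7 (Least squares).** *Suppose a network of architecture $(M,w)$ and cost at most $R_0$ computes $f^\star$, where $w<\infty$ or $M=1$. Let $0<\epsilon\le1$.*

*(a) If $w<\infty$, then $n_{\rm WD}^{M,w}(f^\star;\epsilon)\le C_\epsilon M^2w^2\log(2Mw)$.*

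*(b) If all networks of this architecture with cost at most $R_0$ lie in $\mathcal B_R$, where $R\ge2$, then $n_{\rm WD}^{M,w}(f^\star;\epsilon)\le C_\epsilon R^{2d/(d+3)}\log R$.*

Supplement D proves this for the least-squares fit under budget $R_0$. For the rest of this section, fix $\epsilon\le\epsilon_0/4$ and let constants depend on it.

**Theorem 8 (The exponent is exact).** *For every $d\ge1$,*
$$n_{\rm KRR}(f_k;\epsilon)=\tilde\Theta(k^d),\qquad n_{\rm WD}^{1,\infty}(f_k;\epsilon)=\tilde\Theta\big(k^{4d/(d+3)}\big).$$
*The lower bound for weight decay holds uniformly over all depths $M$. The lower bound for KRR holds even if KRR is also granted clipping, oracle tuning and success probability $1/2$. In particular, the exponent $(d+3)/4$ in Theorem 5 cannot be lowered.*

*Proof.* *Step 1: upper bounds.* Since $\|f_k\|_{H^1}\le Ck$, Lemma 2 gives $n_{\rm KRR}\le Ck^d\log k$.

The function $f_k$ has $O(k)$ kinks of size $4k$, so a single layer of cost $Ck^2$ computes it. Every layer of that cost lies in $\mathcal B_{Ck^2}$. Lemma 7(b) gives $n_{\rm WD}^{1,\infty}\le Ck^{4d/(d+3)}\log k$.

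*Step 2: lower bound for weight decay.* Let $n=n_{\rm WD}^{M,\infty}(f_k;\epsilon)$. By (3) and Lemma 6,
$$k^2\le Cn^{(d+3)/(2d)}\log^4n.$$

*Step 3: lower bound for KRR.* Step W4 of Supplement C shows that, with probability $0.9$, the sample has an interpolant with squared $\mathcal H$-norm at most $Cn^{1+1/d}\log n$. On that event every $\hat f_\lambda$ obeys the same bound.

By (1), $\hat f_\lambda$ is then within $\epsilon_0/2$ in $L^2$ of its projection $p$ onto harmonics of degree at most
$$J=Cn^{1/d}(\log n)^{1/(d+1)}.$$
On a great circle, $p$ is a trigonometric polynomial of degree at most $J$. It has at most $2J$ monotone arcs, so $[p]$ has variation at most $4J$ there. Averaging over great circles gives $\|\nabla[p]\|_1\le CJ$.

If $\|[\hat f_\lambda]-f_k\|_2\le\epsilon_0/2$ for some $\lambda$, then $\|[p]-f_k\|_2\le\epsilon_0$, and Lemma 6 forces $J\ge ck$. Success with probability $1/2$ therefore requires $n=\tilde\Omega(k^d)$. By Markov's inequality, so does expected squared error at most $\epsilon^2$. ∎

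**Corollary 9 (Sawtooth).** *On the circle, $c\,2^L/\sqrt L\le n_{\rm KRR}(g_L;\epsilon)\le CL\,2^L$.*

*Proof.* Take $d=1$ and $k=2^{L-1}$ in Steps 1 and 3. ∎

**Remark (The bound $4^L$).** Corollary 9 contradicts GC's bound $n_{\rm KRR}=\Omega(4^L)$. Step G3 of their proof applies a worst-case lower bound over a ball of $\mathcal H$ to one particular member of that ball. Noise variance of order $L^2$, as in their minimax model, would change our upper bound by at most a factor $O(L^2)$. Their exponential separation from the width-two floor remains true, with base $2$.

**Theorem 10 (Width).** *On the circle, for $M\ge L\ge2$ and every finite $w\ge2$,*
$$\frac{c}{L^2}\min\{w^2,2^L\}\;\le\;n_{\rm WD}^{M,w}(g_L;\epsilon)\;\le\;CM^3\min\{w^2,2^L\}.$$

*Proof.* *Lower bound.* Let $n=n_{\rm WD}^{M,w}(g_L;\epsilon)$. We may assume $n\le2^L$, so $\log n\le L$. If $w<C_0\sqrt n\log n$, then $n\ge cw^2/L^2$. Otherwise Proposition 4(b) applies. Then (3) and Lemma 6 give $4^L\le Cn^2L^4$.

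*Upper bound, $w\le2^{L/2+1}$.* The architecture computes $g_L$ by $L$ tent maps followed by identities. Apply Lemma 7(a) and note that $\log(2Mw)\le CM$.

*Upper bound, $w>2^{L/2+1}$.* On $[0,1]$, write $g_L=g_{\lceil L/2\rceil}\circ g_{\lfloor L/2\rfloor}$. The function $g_a$ is a sum of $2^a$ ReLUs of total weight $O(4^a)$, and it vanishes at $0$. This is a $Q$-realization with $Q=C4^L$. By Lemma 3, budget $R_0=MQ^{1/M}$ suffices to compute $g_L$.

By (2) and Lemma 1, every network within this budget has $|F|_\Delta\le C4^L$. On the circle this bounds the sum of the absolute slope changes of $F$. Hence $F\in\mathcal B_{C4^L}$, and Lemma 7(b) gives $n\le CL2^L$. ∎

| Learner | Samples for $g_L$ on the circle, up to powers of $L$ |
|---|---|
| NTK regression | $2^L$ |
| Weight decay, depth $L$, width $2$ | $1$ |
| Weight decay, depth $L$, width $w\le2^{L/2}$ | $w^2$ |
| Weight decay, depth $L$, width $w\ge2^{L/2}$ | $2^L$ |
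| Weight decay, one hidden layer, unrestricted width | $2^L$ |

## 6 Discussion

The sawtooth is computed by two neurons per layer, yet weight decay pays for essentially all $w^2$ weights of a layer. The penalty does not adapt to the narrow network hidden inside the wide one. Theorem 5 shows that a different witness would not help. At fixed dimension and accuracy, a superpolynomial advantage at depth $M\ge2$ requires $w^2\lesssim n\log^2n$.

**Approximate minimizers.** If a solution's cost is within a factor $\kappa$ of the optimum for its loss, the proof replaces $Q$ by $\kappa^MQ$. For $M=L$ and any fixed $\kappa<4$, an overparameterized network still needs $2^{\Omega(L)}$ samples for $g_L$.

**Limitations and future work.**

1. The exponent $(d+3)/4$ is exact as a maximum over depths. For $d\ge2$, we do not determine the possibly smaller exponent at a prescribed depth $M\ge2$. We also do not show that Theorem 5(b) is sharp there.
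2. We have not optimized the dependence on $\epsilon$ or the logarithms.
3. The results concern solutions of the variational problem. Gradient descent may select other networks.
4. The exponent grows with $d$, which is consistent with known high-dimensional separations.

## 7 Conclusion

On $\mathbb S^d$, the most that overparameterized weight decay can do is reduce the NTK's sample complexity from $n^{(d+3)/4}$ to $n$, up to logarithms and accuracy factors. One hidden layer already achieves this. On the circle no target permits an improvement in the exponent, and the sawtooth's exponential gap closes as the width grows to $2^{L/2}$.

---

# Supplementary Material

## A The Energy Bound (Lemma 1)

*Step E1 (maxima).* We claim that, for continuous $u$ and $v$,
$$|\max(u,v)|_\Delta\le|u|_\Delta+|v|_\Delta. \tag{4}$$
First let $u$ and $v$ be smooth. Put $m=v+\phi(u-v)$, where $\phi$ is smooth and convex with $0\le\phi'\le1$. Then
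$$\Delta m=\phi'\Delta u+(1-\phi')\Delta v+\phi''|\nabla(u-v)|^2\ge-(\Delta u)_--(\Delta v)_- .$$
Laplacians integrate to zero on the sphere. Therefore
$$\|\Delta m\|_1=2\int(\Delta m)_-\le\|\Delta u\|_1+\|\Delta v\|_1.$$
The seminorm $|\cdot|_\Delta$ is lower semicontinuous under uniform convergence, and heat smoothing does not increase it. Letting $\phi\to(\cdot)_+$ uniformly, and smoothing general $u$ and $v$, proves (4).

*Step E2 (one layer).* Consider one output coordinate $s$ of a layer. Choose $t_{lj}\in[0,1]$ with $(a_{lj}-b_l)_+-(-b_l)_+=t_{lj}a_{lj}$. Then
$$s(u)=\sum_lv_l\max\Big\{\sum_j(1-t_{lj})a_{lj}u_j-b_l,\ -\sum_jt_{lj}a_{lj}u_j\Big\}+\sum_j\big(s(e_j)-s(0)\big)u_j+a_0 .$$
For a vector-valued function $h$ on the sphere, (4) gives
$$|s\circ h|_\Delta\le\sum_j\Big(\sum_l|v_l||a_{lj}|+|s(e_j)-s(0)|\Big)|h_j|_\Delta\le\|s\|\sum_j|h_j|_\Delta .$$
The cost of a layer is additive over its output coordinates. Each input coordinate has finite seminorm. Induction on the layers gives $|F|_\Delta\le CP(F)$.

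*Step E3 (clipping).* Let $\varphi_t=e^{t\Delta}[F]$. Then $\|\varphi_t\|_\infty\le1$, and $\varphi_t\to[F]$ in $H^1$ as $t\to0$. Hence
$$\|\nabla[F]\|_2^2=\int\nabla F\cdot\nabla[F]=-\lim_{t\to0}\int F\,\Delta\varphi_t\le|F|_\Delta.\qquad∎$$

## B The Kernel Upper Bound (Lemma 2)

*Step K1 (bias).* Put $K=C_1S/\epsilon$ and $\lambda=K^{-d-1}$, with $C_1$ large. Let $f_\lambda$ be obtained by multiplying the degree-$j$ component of $f^\star$ by $\mu_j/(\mu_j+\lambda)$. By (1),
$$\frac{\lambda}{\mu_j+\lambda}\le\min\{1,\ C(1+j)/K\}.$$
Writing $f^\star=(f^\star-g)+g$, we get $\|f_\lambda-f^\star\|_2\le\epsilon+CS/K\le3\epsilon/2$.

*Step K2 (covariance).* Let $\Theta_x=\Theta(x,\cdot)$ and $\Sigma=\mathbb E\,\Theta_x\otimes\Theta_x$. Let $\hat\Sigma$ be the empirical version from $N$ samples. Put $\phi_x=(\Sigma+\lambda)^{-1/2}\Theta_x$. By rotation invariance, $\|\phi_x\|_{\mathcal H}^2$ is a constant $\mathcal N$, and
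$$\mathcal N\le C\sum_j(1+j)^{d-1}\frac{\mu_j}{\mu_j+\lambda}\le CK^d.$$

We use the following form of the operator Bernstein inequality (Minsker 2017). Suppose $\|\phi\|^2\le\mathcal N$ and $\|\mathbb E\,\phi\otimes\phi\|\in[1/2,1]$. Then the average of $N$ independent copies of $\phi\otimes\phi$ is within $1/2$ of its mean in operator norm, except with probability $C\mathcal Ne^{-cN/\mathcal N}$.

The hypothesis holds because $\lambda\le\mu_0$. Outside the exceptional event, $\hat\Sigma+\lambda\succeq\frac12(\Sigma+\lambda)$.

*Step K3 (variance).* We have
$$(\hat\Sigma+\lambda)(\hat f_\lambda-f_\lambda)=Z:=\frac1N\sum_i\big(y_i-f_\lambda(x_i)\big)\Theta_{x_i}-\lambda f_\lambda,\qquad\mathbb EZ=0 .$$
On the good event, $\|\hat f_\lambda-f_\lambda\|_2\le2\|(\Sigma+\lambda)^{-1/2}Z\|_{\mathcal H}$. The right side has second moment at most $4\mathcal N\,\mathbb E(y-f_\lambda(x))^2/N\le CK^d/N$.

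The exceptional event depends only on the inputs. On it we use $\|f_\lambda\|_2\le1$ and
$$\|\hat f_\lambda\|_2^2\le C\|\hat f_\lambda\|_{\mathcal H}^2\le \frac C{\lambda N}\sum_iy_i^2.$$
Altogether,
$$\mathbb E\|\hat f_\lambda-f_\lambda\|_2^2\le CK^d/N+CK^{2d+1}e^{-cN/K^d}.$$
This is at most $\epsilon^2/4$ once $N\ge CK^d(\epsilon^{-2}+\log K)$. Step K1 and the triangle inequality finish the proof. ∎

## C Memorization (Proposition 4)

### The narrow construction

Let $z_i\in[0,1]$ be the network input if $d=1$. Otherwise let $z_i=(1+x_i^{(1)})/2$, where $x^{(1)}$ is the first coordinate. In both cases $z_i$ has bounded density. Let $r_i=\min_{j\ne i}|z_i-z_j|$. By union bounds, with probability $0.98$ every $i$ satisfies
$$r_i\ge c_1n^{-2},\qquad|y_i|\le Y:=C\sqrt{\log n},$$
for a constant $c_1\le1/4$.

*Step N1 (grouping by spacing).* Choose $T$ with $4^T\le n<4^{T+1}$. The *class* $t(i)$ is the least $t\in\{0,\dots,T\}$ with $r_i\le4^t/n^2$, or $T$ if there is none. A point of class $t$ has $r_i\ge c_14^t/n^2$. Divide $[0,1]$ into $4^t$ equal *$t$-slots*.

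We claim that, with probability $0.98$, for every $t$ each $t$-slot contains at most $q=\lceil C\log n\rceil$ points of class $t$.

Put $r=4^t/n^2\le4^{-t}$, and let $I'$ be a slot $I$ enlarged by $r$ on each side. There are at most $2n$ slots over all $t$. By Chernoff's bound, with probability $0.99$ each $I'$ contains at most $N_t=Cn4^{-t}\log n$ points. This settles $t=T$.

For $t<T$, reveal the points in order. Call a point of $I'$ a *collision* if it is within $r$ of an earlier point of $I'$. While $I'$ contains at most $N_t$ points, each new point collides with conditional probability at most $CrN_t$. The number of these collisions is dominated by a binomial variable with mean at most $CnrN_t\le C\log n$. With probability $0.99$ it is $O(\log n)$ for all slots.

A class-$t$ point of $I$ is a collision or lies within $r$ of one. Non-collisions in $I'$ are more than $r$ apart, so each collision has at most two of them within $r$. The claim follows.

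*Step N2 (the interpolant).* Put
$$v_t=\frac{Yn^2}{c_14^t},\qquad\delta_i=\frac{|y_i|}{v_{t(i)}}\le\min\{r_i,4^{-t(i)}\}.$$
The sum of hats
$$G(z)=\sum_i\operatorname{sgn}(y_i)\,v_{t(i)}\,(\delta_i-|z-z_i|)_+$$
interpolates the data. Class $t$ has at most $q4^t$ points, so $\sum_iv_{t(i)}\le C(T+1)qYn^2$. Each hat uses three ReLUs. This proves part (a) for $d=1$.

*Step N3 (first layer).* Fix $t$ and put $m=2^t$. Divide $[0,1]$ into $m$ *cells*, each containing $m$ slots. Their centers are $c_j=(j+\frac12)/m$, and we extend this formula to all $j\in\mathbb Z$.

Split class $t$ into at most $10q$ groups so that, within a group:

- the labels have a common sign;
- the cell indices have a common residue modulo $5$;
- each slot contains at most one point.

For each residue, the *blocks* $|z-c_j|\le5/(2m)$ with $j$ in that residue tile the line. Let $h$ be the continuous zigzag equal to $\pm(z-c_j)$ on these blocks, with alternating signs. For $0\le j<m$, define the plateau
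$$p_j(z)=\min\Big\{\frac1m,\ \Big(\frac5{2m}-|z-c_j|\Big)_+\Big\}.$$
On $[0,1]$, the five zigzags and $m$ plateaus need $O(m)$ neurons and cost $O(m)$ in total. All groups of the class share them.

*Step N4 (second layer).* Fix a group and its zigzag $h$. The zigzag maps the slots of each cell in the group's residue onto the $m$ equal subintervals of $[-\frac1{2m},\frac1{2m}]$. Let $b_1,\dots,b_m$ be the midpoints of these subintervals.

If the group has a point $z_i$ in the slot of cell $j$ that maps to subinterval $l$, set $\alpha_{jl}=h(z_i)-b_l$ and $\delta_{jl}=\delta_i$. Otherwise set both to zero. Both are at most $m^{-2}$ in absolute value. Define
$$u_l=h-b_l-m\sum_j\alpha_{jl}p_j,\qquad\eta_l=m\sum_j\delta_{jl}p_j\ge0 .$$
Three second-layer neurons compute
$$(u_l+\eta_l)_+-2(u_l)_++(u_l-\eta_l)_+=(\eta_l-|u_l|)_+ . \tag{5}$$

Consider block $j$. If its slot is empty, then $\eta_l=0$ on the block and (5) vanishes. If the slot contains $z_i$, there are two cases.

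- For $|z-c_j|\le3/(2m)$, we have $p_j=1/m$. Thus $u_l=\pm(z-z_i)$ and $\eta_l=\delta_i$, so (5) is the hat at $z_i$. This interval contains the hat's support.
- On the rest of the block, $|h|\ge3/(2m)$ and $|b_l+m\alpha_{jl}p_j|\le1/(2m)$. Thus $|u_l|\ge1/m\ge\eta_l$, and (5) vanishes.

Summing (5) over $l$, with coefficient $\pm v_t$, gives exactly the group's contribution to $G$.

*Step N5 (cost and width).* Each second-layer neuron has input weights of $\ell^1$ norm at most $1+m\cdot m\cdot2m^{-2}=3$.

Divide the first-layer outputs of class $t$ by $m$, and multiply these input weights by $m$. The class then contributes $O(1)$ to $\|s_1\|$. Its at most $30qm$ second-layer neurons contribute $O(qm^2v_t)=O(qYn^2)$ to $\sum_l|v_l|\|a_l\|_1$. For $d\ge2$, substituting $z=(1+x^{(1)})/2$ preserves these bounds.

Place all classes side by side. The width is $O(q\sum_{t\le T}2^t)=O(\sqrt n\log n)$, and
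$$2\|s_1\|\sum_l|v_l|\|a_l\|_1\le C(T+1)^2qYn^2\le Cn^2\log^4n.$$
Finally, $s_2(0)=0$, because every $\eta_l$ vanishes when the input to $s_2$ is zero. This proves part (b).

### The wide construction

Steps W1–W3 prove part (a) for $d\ge2$.

*Step W1 (from smooth functions to layers).* Let $G\in C_c^\infty(\mathbb R^{d+1})$ be real. Fourier inversion in polar coordinates gives
$$G(x)=\int_{\mathbb S^d}G_\omega(\omega\cdot x)\,d\omega,\qquad G_\omega(t)=c\int_{\mathbb R}|r|^d\hat G(r\omega)e^{irt}\,dr .$$
By Plancherel's theorem,
$$\int\|G_\omega\|_{H^2(\mathbb R)}^2\,d\omega\le C\int|\zeta|^d(1+|\zeta|^2)^2|\hat G(\zeta)|^2\,d\zeta\le C\|G\|_{H^{(d+4)/2}}^2 .$$
For $|t|\le1$, Taylor's formula reads
$$G_\omega(t)=G_\omega(-1)+G_\omega'(-1)(t+1)_++\int_{-1}^1G_\omega''(b)(t-b)_+\,db .$$
Its total coefficient mass is at most $C\|G_\omega\|_{H^2}$.

Hence $(G(x_i))_{i\le n}$ lies in $C\|G\|_{H^{(d+4)/2}}$ times the convex hull of the compact set of vectors $\pm\mathbf 1$ and $\pm((\omega\cdot x_i-b)_+)_i$, with $|b|\le1$. By Carathéodory's theorem, a layer of width $n+1$ and cost $C\|G\|_{H^{(d+4)/2}}$ agrees with $G$ on the sample.

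*Step W2 (bumps).* Now let $r_i\le\rho_i$ be the Euclidean distances from $x_i$ to its nearest and second-nearest neighbors. Let $x_{i'}$ be the nearest neighbor. Fix a smooth $\psi$ supported in the open ball of radius $1/2$, with $\psi(0)=1$. Put
$$\phi_i(x)=\psi\Big(\frac{x-x_i}{\rho_i}\Big)\Big(1-\frac{\langle x-x_i,\,x_{i'}-x_i\rangle}{r_i^2}\Big),\qquad G=\sum_iy_i\phi_i .$$
Then $\phi_i(x_j)=\mathbf 1\{i=j\}$, so $G$ interpolates. Since $\rho_i\le2$, scaling gives
$$\|\phi_i\|_{H^{(d+4)/2}}^2\le C(\rho_i/r_i)^2\rho_i^{-3}.$$

No point lies in three supports. Otherwise the center with the largest $\rho_i$ would have two neighbors at distance less than $\rho_i$.

For integer or half-integer order, the squared Sobolev norm is equivalent to a sum of integrals of $|\partial^\alpha G(x)|^2$ and, in the half-integer case, of $|\partial^\alpha G(x)-\partial^\alpha G(x')|^2/|x-x'|^{d+2}$. At most four bumps contribute to each integrand at any point. Therefore
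$$\|G\|_{H^{(d+4)/2}}^2\le C\sum_iy_i^2\,r_i^{-2}\rho_i^{-1}. \tag{6}$$

*Step W3 (spacings).* Let $U_i\asymp r_i^d$ and $V_i\asymp\rho_i^d$ be the measures of the caps of radii $r_i$ and $\rho_i$ about $x_i$. They are distributed as the two smallest of $n-1$ independent uniform variables. Thus $U_i/V_i$ is uniform and independent of $V_i$, and $\mathbb EV_i^{-a}\le C_an^a$ for $0<a<2$.

The event $E=\{\min_iU_i\ge1/(100n^2)\}$ has probability at least $0.99$. On $E$ we also have $U_i/V_i\ge1/(100n^2)$. For $d\ge2$ it follows that
$$\mathbb E\big[r_i^{-2}\rho_i^{-1}\mathbf 1_E\big]\le C\,\mathbb E\big[(U_i/V_i)^{-2/d}V_i^{-3/d}\mathbf 1_E\big]\le Cn^{3/d}\log n .$$
Conditionally on the inputs, $\mathbb Ey_i^2\le4$. By Markov's inequality, (6) is at most $Cn^{1+3/d}\log n$ with probability $0.9$. Step W1 completes the proof of Proposition 4. ∎

*Step W4 (the kernel interpolant for Theorem 8).* For any $d\ge1$, take instead $G=\sum_iy_i\psi((x-x_i)/r_i)$. These bumps have disjoint supports. The trace theorem and the argument of Step W2 give
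$$\big\|G|_{\mathbb S^d}\big\|_{\mathcal H}^2\le C\|G\|_{H^{(d+2)/2}(\mathbb R^{d+1})}^2\le C\sum_iy_i^2/r_i .$$
Since $r_i^{-1}\asymp(U_i/V_i)^{-1/d}V_i^{-1/d}$, the calculation of Step W3 bounds this by $Cn^{1+1/d}\log n$ with probability $0.9$.

## D The Least-Squares Upper Bounds (Lemma 7)

*Step U1 (existence).* For finite $w$, normalize $\|a_l\|_2=1$. The budget bounds the $v_l$, the matrices $A$ and the values $s(0)$. It therefore bounds the range of inputs to every layer.

A neuron with a sufficiently large bias in absolute value is affine on a ball containing that range and the points $0,e_j$. It can be absorbed into the affine part without raising the cost. The parameters can thus be restricted to a compact set.

For $M=1$ and $w=\infty$, Carathéodory's theorem first reduces to width $n+d+3$. It preserves the values on the sample and at $0,e_j$ without raising the cost.

In either case there is a least-squares fit $F$ of least cost under the budget. It is a weight-decay solution, and its training loss is at most $\frac1n\sum_i\xi_i^2$.

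*Step U2 (reduction to covering).* Let $\mathcal G$ be the class of networks within the budget. We claim there are $B\ge1$, $\eta\in(0,1)$ and $n_0$, depending only on $\epsilon$, with the following property. Suppose $n\ge n_0$ and, with probability $0.99$,
$$\log N\big(\eta,[\mathcal G]_B,L^1(\mathbb P_n)\big)\le\eta^2n, \tag{7}$$
where $N$ is the covering number and $\mathbb P_n$ the empirical measure. Then $\|[F]-f^\star\|_2\le\epsilon$ with probability at least $1/2$.

We use the symmetrization bound of Pollard (1984, Ch. II). For a class bounded by $b$, with empirical $L^1$ covering numbers $N(\cdot)$, and for $n\ge8b^2/t^2$,
$$\Pr\big(\sup|\mathbb P_n-\mathbb P|>t\big)\le4\,\mathbb E\min\big\{1,\ 2N(t/8)\,e^{-nt^2/(128b^2)}\big\}.$$
Apply it to the losses $([y]_B-[g(x)]_B)^2$, with $b=4B^2$ and $t=64B^2\eta$. These losses are $4B$-Lipschitz in $[g]_B$. By (7), the failure probability is at most $0.04+8e^{-\eta^2n}$.

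Let $\sigma^2=\mathbb E\xi^2$. Clipping both arguments does not increase the loss, and $\frac1n\sum_i\xi_i^2$ concentrates at $\sigma^2$. So for large $n$, with probability at least $1/2$,
$$\mathbb E_{x,y}\big([y]_B-[F(x)]_B\big)^2\le\sigma^2+65B^2\eta.$$
Put $\tau_B=\big(\mathbb E(|\xi|+1-B)_+^2\big)^{1/2}$. Then
$$\sigma^2+\|[F]_B-f^\star\|_2^2=\mathbb E_{x,y}\big(y-[F(x)]_B\big)^2\le\Big(\sqrt{\sigma^2+65B^2\eta}+\tau_B\Big)^2 .$$
Choose $B$ large and then $\eta$ small. Further clipping to $[-1,1]$ only reduces the error. This proves the claim.

*Step U3 (part a).* A class with values in $[-B,B]$ and pseudo-dimension $p$ has $\log N(\eta)\le Cp\log(2B/\eta)$ (Haussler 1992). Adding a fixed function and clipping do not raise pseudo-dimension.

Piecewise linear networks with $W$ parameters and $O(M)$ layers have $p=O(WM\log W)$ (Bartlett et al. 2019). Here $W=O(Mw^2)$. Thus (7) holds for $n\ge C_\epsilon M^2w^2\log(2Mw)$.

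*Step U4 (part b).* In $\mathcal B_R$ we may assume $|b_l|\le1$, since other neurons are affine on the inputs. Round each $(\omega_l,b_l)$ to a net of at most $(CR/\eta)^{d+1}$ points. This changes the function uniformly by at most $\eta/3$.

Partition the ambient input space into cubes of side $h=R^{-2/(d+3)}$. At most $Ch^{-d}$ cubes meet the input set. The functions that are affine on each of these cubes form a space $V$ of dimension at most $Ch^{-d}$.

Each net neuron is an element of $V$ plus a residual supported on the cubes that meet its hyperplane. The residual is bounded by
$$Ch\,\mathbf 1\{|\omega\cdot u-b|\le Ch\}.$$
The projection $\omega\cdot u$ has bounded density, so this slab has probability at most $Ch$. If $nh\ge C_\epsilon\log R$, Chernoff's bound and a union bound show that, with probability $0.99$, all residuals have squared empirical $L^2$ norm at most $Ch^3$.

Now use Maurey's sampling argument. A combination of residuals with coefficient mass at most $R$ is within $\eta/3$ of $R$ times an average of $\lceil CR^2h^3/\eta^2\rceil$ signed residuals or zeros. The logarithm of the number of such averages is at most $C_\epsilon R^2h^3\log R$.

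For each resulting function $r$, the class $[V+r]_B$ has pseudo-dimension at most $\dim V$. It therefore has an $\eta/3$-net of log-size at most $C_\epsilon h^{-d}$.

Since $h^{-d}=R^2h^3=R^{2d/(d+3)}$, the left side of (7) is at most $C_\epsilon R^{2d/(d+3)}\log R$. Take $n$ to be a sufficiently large constant multiple of this quantity. Then both (7) and the condition on $nh$ hold. ∎

## References

- Ardeshir, N., Hsu, D., Sanford, C. (2023). Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Brezis, H., Ponce, A. (2008). Kato's inequality up to the boundary. *Commun. Contemp. Math.*
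- Caponnetto, A., De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Chen, L., Xu, S. (2021). Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*.
- Daubechies, I., DeVore, R., Foucart, S., Hanin, B., Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*
- Fischer, S., Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*.
- Ganguli, A., Constantinescu, E. (2026). A function-space dichotomy for compositional learning: exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.
- Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
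- Maiale, F. P. (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.
- Mao, T., Siegel, J., Xu, J. (2026). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. *SIAM J. Math. Anal.*
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*
- Nakhleh, J., Nowak, R. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
- Parhi, R., Nowak, R. (2022). What kinds of functions do deep neural networks learn? Insights from variational spline theory. *SIAM J. Math. Data Sci.*
- Parhi, R., Nowak, R. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory*.
- Parkinson, S., Ongie, G., Willett, R., Shamir, O., Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. *COLT*.
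- Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.
- Rakhlin, A., Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Siegel, J., Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*
- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
- Yun, C., Sra, S., Jadbabaie, A. (2019). Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*.
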